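# A Short Proof of the Convergence Rate of the Parallel Constrained Bernstein Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Parallel Constrained Bernstein Algorithm (PCBA) solves polynomial optimization problems by repeatedly bisecting boxes. The main theorem of Kousik, Zhang, Zhao, and Vasudevan states that its iteration count is logarithmic in the tolerances when the active constraint gradients are independent at every global minimizer. This paper obtains that bound by minimizing a single penalty function, without the implicit function theorem, sensitivity theory, or second-order estimates. For inequality constraints, the theorem is proved as stated, under weaker hypotheses. For equality constraints, a linear example shows that the printed statement is false. In that case the same bound is proved for all tolerances after a one-line repair of the algorithm, and for the unrepaired algorithm on a range of tolerances that is, in general, best possible up to a constant.

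## I. Introduction

A robot that replans while it moves needs to know how long its optimizer may run. With this application in mind, Kousik, Zhang, Zhao, and Vasudevan introduced PCBA and bounded its number of iterations on constrained problems [1, Theorem 17]. Their hypothesis is the linear independence constraint qualification (LICQ) at the global minimizers.

Such a bound requires two estimates. First, some small box of nearly optimal cost must be recognized as feasible. Second, boxes that are only nearly feasible must not have much lower cost. The six-step proof in [1] treats these separately. For the first, it constructs a curve with the implicit function theorem and expands it. For the second, it applies a sensitivity theorem to a relaxed program.

This paper obtains both estimates at once. We tighten the inequality constraints by a multiple of the box width, then minimize the cost plus a penalty on the constraint violation. The minimizer has no violation, which gives the first estimate. Its minimality gives the second.

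### A. Related Work

*1) Branch-and-Bound Methods:* PCBA builds on Bernstein range enclosures [2] and the constrained algorithm of [3]. Tightening the inequalities to secure feasibility is already part of the proof in [1], and Kirst and Füllner use it to ensure termination of branch-and-bound [4]. It is known that equality constraints make valid upper bounds hard to obtain; see [5], which uses Miranda's theorem for this purpose. We know of no proof of the PCBA bound other than that of [1].

*2) Stability of Nonlinear Programs:* The two estimates could be deduced from Robinson's stability theorem [6], or from Lipschitz continuity of the optimal value [7]. Those results contain the analytic difficulty, and we do not use them.

*3) Exact Penalties:* Exact penalties go back to Eremin and Zangwill (see [8]). Han and Mangasarian proved local exactness under the constraint qualification used here [9]. The device of normalizing the residuals of penalized minimizers and taking a limit is McShane's [10], and was developed further in [11]. Our Lemma 6 is a variant of these classical arguments. The point of this paper is that its uniformity in the tightening lets it replace both halves of the proof in [1].

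### B. Contributions and Paper Organization

After fixing notation (§II) and describing PCBA (§III), we give the short proof of the iteration bound (§IV, Theorem 7). That proof depends only on Lemmas 3 and 6. We then examine the unrepaired algorithm with equality constraints: Theorem 8 gives tolerances for which the bound holds, and §V gives tolerances for which it fails. §VI concludes, and the Appendix proves Theorem 8. The memory bounds of [1] are not considered.

## II. Preliminaries

This section states the problem and the facts we need about Bernstein coefficients.

### A. Notation

Let $\mathbf u=[0,1]^l$. Boxes are closed and written in bold, and $|\mathbf x|$ is the *width* of $\mathbf x$, the length of its longest side. The norm $\|\cdot\|$ is Euclidean, and $s_+=\max\{s,0\}$.

### B. Polynomial Optimization Problems

For polynomials $p$, $g_i$, $h_j$, consider

$$
\min_{x\in\mathbf u}\ p(x)\quad\text{s.t.}\quad g_i(x)\le0\ \ (i=1,\dots,\alpha),\qquad h_j(x)=0\ \ (j=1,\dots,\beta).\tag{P}
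$$

We suppose that (P) is feasible, write $p^*$ for its optimal value, and put $m=\alpha+\beta$.

**Assumption 1.** Every $x\in\mathbb R^l$ that satisfies the $m$ constraints lies in $\mathbf u$.

This is arranged by listing the faces of $\mathbf u$ among the inequalities, which does not affect the algorithm. It matters only at minimizers on the boundary, where [1, §IV-A] also regards the faces as active constraints.

**Definition 2.** Let $A(x)$ be the matrix with columns $\nabla g_1(x),\dots,\nabla g_\alpha(x),\nabla h_1(x),\dots,\nabla h_\beta(x)$. The *Mangasarian–Fromovitz constraint qualification* (MFCQ) holds at a feasible point $x$ if no nonzero $v\in\mathbb R^m$ satisfies

$$
A(x)v=0,\qquad v_i\ge0\ \text{ and }\ v_i\,g_i(x)=0\quad(i=1,\dots,\alpha).\tag{1}
$$

Such a $v$ would be a linear dependence among the active gradients, so LICQ implies MFCQ.

### C. Bernstein Form

On $[a,b]$, write $x=(1-s)a+sb$. The Bernstein basis of degree $d$ consists of the polynomials $\binom dj s^j(1-s)^{d-j}$ for $0\le j\le d$. On a box, one takes products over the coordinates. Let $B_f(\mathbf x)$ be the array of coefficients of $f$ in this basis on $\mathbf x$, with the degrees fixed for each $f$. The following facts are standard.

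**Lemma 3.** *There is $\Lambda\ge2$ such that, for each $f$ among $p,g_i,h_j$ and each box $\mathbf x\subset\mathbf u$:*

(a) *$\min B_f(\mathbf x)\le f(x)\le\max B_f(\mathbf x)$ for all $x\in\mathbf x$;*

(b) *$\max B_f(\mathbf x')\le\max B_f(\mathbf x)$ for each half $\mathbf x'$ of $\mathbf x$;*

(c) *$\max B_f(\mathbf x)-\min B_f(\mathbf x)\le\Lambda|\mathbf x|$.*

*Proof.* The basis is nonnegative and sums to one, which gives (a). By de Casteljau's formula, the coefficients on a half are convex combinations of those on $\mathbf x$, which gives (b).

For (c), expand $x^k=((1-s)a+sb)^k((1-s)+s)^{d-k}$. The coefficient of $s^j(1-s)^{d-j}$ is a sum of $\binom dj$ numbers in $[a^k,b^k]$. Hence, on a box with lowest corner $a$ and highest corner $b$, every Bernstein coefficient of a monomial $x^J$ lies in $[a^J,b^J]$. This interval has length at most $\|J\|_1|\mathbf x|$. For $f=\sum_Jf_Jx^J$, any $\Lambda\ge\sum_J|f_J|\,\|J\|_1$ therefore works. ∎

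## III. Parallel Constrained Bernstein Algorithm

This section describes PCBA as specified by Definitions 7 and 9–11 and Remark 8 of [1], with no cap on memory or iterations. (The listing of [1, Algorithm 4] also deletes undecided boxes whose equality bounds exceed the tolerance. This conflicts with the accompanying text, and we follow the text.)

### A. Tolerances and Feasibility

The user chooses an optimality tolerance $\epsilon>0$, a step tolerance $\delta>0$, and an equality tolerance $\epsilon_{\rm eq}>0$.

**Definition 4.** A box $\mathbf x$ is *feasible* if, for all $i$ and $j$,

$$
\max B_{g_i}(\mathbf x)\le0,\qquad-\epsilon_{\rm eq}\le\min B_{h_j}(\mathbf x)\le0\le\max B_{h_j}(\mathbf x)\le\epsilon_{\rm eq}.
$$

It is *infeasible* if $\min B_{g_i}(\mathbf x)>0$ for some $i$, or $0\notin[\min B_{h_j}(\mathbf x),\max B_{h_j}(\mathbf x)]$ for some $j$.

### B. Algorithm Summary

PCBA keeps a list $\mathcal L$ of boxes, initially $\{\mathbf u\}$. An *iteration* consists of one pass in each of the directions $1,\dots,l$, in order. Thus the boxes have width $2^{-n}$ at the end of iteration $n$.

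**Algorithm 1** (one pass of PCBA)

1. Bisect every box of $\mathcal L$ in the current direction, and delete the infeasible halves.
2. Choose as *incumbent* $\hat{\mathbf x}$ a feasible box of $\mathcal L$ with least $\max B_p$. Put $p_{\rm up}=\max B_p(\hat{\mathbf x})$, or $p_{\rm up}=+\infty$ if there is no incumbent.
3. If there is an incumbent, $|\hat{\mathbf x}|\le\delta$, and $p_{\rm up}-\min B_p(\mathbf y)\le\epsilon$ for all $\mathbf y\in\mathcal L$, return $\hat{\mathbf x}$. If there is no incumbent and $\mathcal L$ is empty, report infeasibility.
4. Delete every $\mathbf y\in\mathcal L$ with $\min B_p(\mathbf y)>p_{\rm up}$.

PCBA *solves* (P) if it returns a box. That box then meets conditions (a)–(d) of [1, Definition 7].

### C. The Incumbent

When $\beta\ge1$, a feasible box need not contain a feasible point. It can cause other boxes to be deleted and later disappear itself, as happens in §V. The repair is to remember it.

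**Definition 5.** Line 2 as written is the *original rule*. Under the *stored rule*, Line 2 instead chooses among all feasible boxes of width at most $\delta$ that have belonged to $\mathcal L$ so far.

Under the stored rule, $p_{\rm up}$ never increases. The same is true under the original rule when $\beta=0$. Indeed, the incumbent survives Line 4, and by Lemma 3(b) its halves are feasible and have no larger $\max B_p$.

## IV. Complexity Analysis

This section proves one lemma about (P) and deduces the iteration bound from it.

### A. A Penalty for the Tightened Constraints

For $t\ge0$, define the residual

$$
r_t(x)=\big((g_1(x)+t)_+,\dots,(g_\alpha(x)+t)_+,\ h_1(x),\dots,h_\beta(x)\big).
$$

Thus $r_t(z)=0$ means that $g_i(z)\le-t$ and $h_j(z)=0$ for all $i$ and $j$.

**Lemma 6.** *Suppose MFCQ holds at every global minimizer of (P). Then there is an integer $K\ge1$ such that, for each $t\in[0,K^{-2}]$, some $z\in\mathbf u$ satisfies*

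$$
r_t(z)=0\qquad\text{and}\qquad p(z)\le p(y)+K\|r_t(y)\|\quad\text{for all }y\in\mathbf u.\tag{2}
$$

*Proof.* Let $z$ minimize $p+K\|r_t\|$ over the larger box $\mathbf v=[-1,2]^l$. If $r_t(z)=0$, then $z\in\mathbf u$ and (2) holds.

So, if the lemma is false, then for every integer $k\ge1$ there are $t_k\in[0,k^{-2}]$ and a minimizer $z_k$ of $p+k\|r_{t_k}\|$ over $\mathbf v$ with $\rho_k:=r_{t_k}(z_k)\ne0$. Pass to a subsequence on which $z_k\to\bar z$ and $\rho_k/\|\rho_k\|\to v$. Comparing $z_k$ with a global minimizer of (P) gives

$$
p(z_k)+k\|\rho_k\|\le p^*+\sqrt m/k.
$$

Since $p$ is bounded on $\mathbf v$, it follows that $r_0(\bar z)=\lim\rho_k=0$ and $p(\bar z)\le p^*$. Hence $\bar z$ is a global minimizer of (P). In particular, $z_k$ is interior to $\mathbf v$ for large $k$.

Because $s\mapsto(s_+)^2$ has derivative $2s_+$, the function $\|r_t\|$ is differentiable wherever it is nonzero, with gradient $Ar_t/\|r_t\|$. The gradient of $p+k\|r_{t_k}\|$ vanishes at the interior minimizer $z_k$, so

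$$
\frac1k\nabla p(z_k)+A(z_k)\frac{\rho_k}{\|\rho_k\|}=0.
$$

In the limit, $A(\bar z)v=0$. For $i\le\alpha$, the $i$th entry of $\rho_k$ is nonnegative, and it is eventually zero if $g_i(\bar z)<0$. So the unit vector $v$ satisfies (1) at $\bar z$, contradicting MFCQ. ∎

### B. Rate of Convergence

We keep the names that the constants have in [1, Theorem 17].

**Theorem 7.** *Suppose LICQ, or merely MFCQ, holds at every global minimizer of (P). Use either rule if $\beta=0$, and the stored rule if $\beta\ge1$. Then, for all $\epsilon,\delta,\epsilon_{\rm eq}>0$, PCBA solves (P) within*

$$
N=\Big\lceil\max\big\{C_7,\ -\log_2\delta,\ -\log_2\epsilon_{\rm eq}+C_8,\ -\log_2\epsilon+C_9\big\}\Big\rceil\tag{3}
$$

*iterations. The constants depend only on (P):*

$$
C_7=\log_2(\Lambda K^2),\qquad C_8=\log_2\Lambda,\qquad C_9=\log_2\big(2\Lambda(1+K\sqrt m)\big).
$$

*Proof.* Put $t=\Lambda2^{-N}$. By (3),

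$$
t\le K^{-2},\qquad2^{-N}\le\delta,\qquad t\le\epsilon_{\rm eq},\qquad2(1+K\sqrt m)\,t\le\epsilon.\tag{4}
$$

Let $z$ be the point given by Lemma 6.

*Step 1 (Following $z$).* After Line 2 of every pass,

$$
\text{some box of }\mathcal L\text{ contains }z,\qquad\text{or}\qquad p_{\rm up}<p(z).\tag{5}
$$

Indeed, by Lemma 3(a), a box containing $z$ is never infeasible, and Line 4 can delete it only if $p_{\rm up}<p(z)$. That inequality then persists, because $p_{\rm up}$ never increases. By (5), PCBA never reports infeasibility.

*Step 2 (Stopping).* Suppose PCBA reaches Line 3 in the last pass of iteration $N$. By Lemma 3, on each box of $\mathcal L$ the Bernstein bounds of each polynomial are within $t$ of all its values there. If a box of $\mathcal L$ contains $z$, it is therefore feasible, since $g_i(z)\le-t$, $h_j(z)=0$, and $t\le\epsilon_{\rm eq}$. So in both cases of (5) there is an incumbent, and $p_{\rm up}\le p(z)+t$. Under either rule, its width is at most $\delta$.

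Now let $y\in\mathbf y\in\mathcal L$. Since $\mathbf y$ is not infeasible, $g_i(y)\le t$ and $|h_j(y)|\le t$ for all $i$ and $j$. Hence $\|r_t(y)\|\le2\sqrt m\,t$, and

$$
\begin{aligned}
p_{\rm up}-\min B_p(\mathbf y)&\le p(z)-p(y)+2t\\
&\le2K\sqrt m\,t+2t\\
&\le\epsilon,
\end{aligned}
$$

where the second line uses (2) and the third uses (4). Line 3 therefore returns a box. ∎

The theorem requires neither finitely many minimizers nor an active constraint. The returned box also satisfies $\max B_p(\hat{\mathbf x})\le p^*+\epsilon$, because (5) holds equally with a global minimizer in place of $z$.

### C. The Original Rule with Equality Constraints

The repair is unnecessary when the equality tolerance is small compared with the other two.

**Theorem 8.** *Suppose $\beta\ge1$ and MFCQ holds at every global minimizer of (P). There is $c>0$, depending only on (P), such that PCBA with the original rule solves (P) within the $N$ iterations of (3) whenever $\epsilon_{\rm eq}\le c\min\{1,\delta,\epsilon\}$.*

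The proof is in the Appendix. The next section shows that a restriction of this form is necessary.

## V. PCBA Evaluation on a Linear Example

This section runs PCBA by hand, with the original rule, on a problem that satisfies the hypotheses of [1, Theorem 17].

### A. Setup

On $[0,1]^2$, write $a=x_1-\frac12$ and $b=x_2-\frac12$. Take

$$
p=a,\qquad h_1=b,\qquad h_2=(4b-a)/8.
$$

The center is the only feasible point, and LICQ holds there. The Bernstein bounds are exact because the polynomials are affine.

Choose any tolerances with $\epsilon_{\rm eq}\le1/16$ and $\min\{\delta,\epsilon\}\le\epsilon_{\rm eq}/4$. Let $w=2^{-n}$ satisfy $w\le\epsilon_{\rm eq}<2w$, so that $\min\{\delta,\epsilon\}<w/2$.

### B. Results

Before the last pass of iteration $n$, every box has $\max|h_1|\ge2w>\epsilon_{\rm eq}$. No box is feasible, so Line 4 deletes nothing. In that last pass, $\mathcal L$ consists of the grid squares that meet both of the lines $b=0$ and $a=4b$:

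$$
[kw,(k+1)w]\times[-w,0]\ \ (-5\le k\le0),\qquad[kw,(k+1)w]\times[0,w]\ \ (-1\le k\le4).
$$

All of them are feasible, so $p_{\rm up}=-4w$. The width and the optimality gap both equal $w$, so Line 3 does not return. Line 4 keeps only the squares with $k=-5$ and $k=-4$, which lie in $\{a\le-3w\}$.

In the next pass the width is $w$ and the gap is $w/2$, so again nothing is returned. In the pass after that, every half that meets $b=0$ has $b\ge-w/2$, and hence $4b-a\ge w>0$, throughout. All halves are therefore infeasible, and PCBA reports that this feasible problem is infeasible.

### C. Summary

With equality constraints, Line 4 can delete the global minimizer, contrary to [1, Theorem 12], and [1, Theorem 17] fails as printed. Step 6 of its proof assumes that a box responsible for a deletion is still available later. The stored rule makes that assumption true. The example also shows that the range of tolerances in Theorem 8 is, in general, best possible up to the value of $c$.

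## VI. Conclusion

The iteration bound for PCBA follows from one minimizer of a penalty function. Its zero residual makes the surrounding box feasible, and its minimality bounds the cost on every other box from below. For inequality constraints, which include the trajectory planning problems of [1], this proves the bound for the algorithm as it stands. With equality constraints, the same bound holds if the incumbent is stored or the equality tolerance is small enough, and it can fail otherwise.

## Appendix: Proofs

### A. Theorem 8 (Original Rule with Equality Constraints)

We use Markov's inequality [12, §5.1]: a univariate polynomial $q$ of degree at most $d$ on an interval of length $w$ satisfies $\max|q'|\le(2d^2/w)\max|q|$.

*Proof.* Take $t\le\epsilon_{\rm eq}$ and $z$ as in the proof of Theorem 7. We show that Line 3 returns a box in any pass in which $p_{\rm up}<p(z)$. It follows that no box containing $z$ is ever deleted. Then (5) holds, and Step 2 of that proof applies unchanged.

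*Step 1 (Width).* For $s\ge0$, let

$$
S(s)=\{x\in\mathbf u:\ g_i(x)\le0\text{ and }|h_j(x)|\le s\text{ for all }i,j,\ \ p(x)\le p^*+K\sqrt m\,s\}.
$$

As $s\downarrow0$, these compact sets decrease to the set of global minimizers, on which $\nabla h_1\ne0$ by MFCQ. Hence there is $\sigma>0$ such that $\|\nabla h_1\|_\infty\ge\sigma$ on $S(\sigma)$. Assume $\epsilon_{\rm eq}\le\sigma$.

Suppose $p_{\rm up}<p(z)$. Taking a global minimizer as $y$ in (2) gives $p(z)\le p^*+K\sqrt m\,\epsilon_{\rm eq}$, so $\hat{\mathbf x}\subset S(\sigma)$. Every side of $\hat{\mathbf x}$ has length at least $|\hat{\mathbf x}|/2$, and $|h_1|\le\epsilon_{\rm eq}$ on $\hat{\mathbf x}$. Markov's inequality along coordinate segments, with $d=\deg h_1$, now gives

$$
|\hat{\mathbf x}|\le C\epsilon_{\rm eq},\qquad C:=4d^2/\sigma.
$$

*Step 2 (Gap).* Let $y\in\mathbf y\in\mathcal L$. The box $\mathbf y$ has the same width as $\hat{\mathbf x}$ and is not infeasible, so $\|r_t(y)\|\le\sqrt m\,(\Lambda C+1)\epsilon_{\rm eq}$. By Lemma 3 and (2),

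$$
p_{\rm up}-\min B_p(\mathbf y)\le p(z)-p(y)+\Lambda C\epsilon_{\rm eq}\le C'\epsilon_{\rm eq},\qquad C':=K\sqrt m\,(\Lambda C+1)+\Lambda C.
$$

With $c=\min\{\sigma,1/C,1/C'\}$, the width is at most $\delta$ and the gap is at most $\epsilon$. Line 3 therefore returns $\hat{\mathbf x}$. ∎
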